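# The Price of Certainty Equivalence in Dynamic Resource Constrained Reward Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-solving the fluid problem in every period is a standard way to control a system with limited resources. In the dynamic resource constrained reward collection (DRC²) model, this certainty equivalent (CE) heuristic may implement any optimal fluid solution. We ask how its loss under the best possible tie-breaking compares with the loss of an optimal policy, both measured from the fluid bound. We consider finite instances with nonnegative consumption, capacities proportional to the horizon $T$, and strictly positive optimal dual prices.

Whenever the optimal loss is of order $\sqrt T$, every tie-breaking rule loses asymptotically at least $\pi/2$ times as much. The factor is exactly $\pi/2$ in classical network revenue management. If the capacity vector is moreover a corner of the fluid value function, some rule achieves a factor of at most $((1+\sqrt5)/2)^{5/2}\approx3.33$, whatever the number of resources. This constant is best possible. Away from corners no universal constant exists. On one instance with three resources, every rule loses $\Omega(T^{1/12})$ while the optimal loss is $O(\log T)$.

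**Keywords:** certainty equivalent, re-solving, degeneracy, tie-breaking, network revenue management, controlled martingales.

## 1 Introduction

Pricing, bidding, matching and seat allocation all require spending a fixed stock of resources on a random stream of opportunities. Balseiro, Besbes and Pizarro (2024) place these problems in one class, DRC², and analyze the CE heuristic across it. Their guarantees require the fluid value function to be locally smooth at the initial capacity.

At a kink, the heuristic can fall short of the fluid bound by order $\sqrt T$. So can an optimal policy, so the order alone says little about the heuristic. The heuristic is also only partly specified, because the fluid problem may have many solutions. When consumption depends on a shock revealed after the action, these solutions carry different risks, and choosing among them is a control problem of its own. This suggests the question we study: *with the best choice, how many times the unavoidable loss does certainty equivalence lose?* We answer it for finite instances in which all optimal dual prices are positive.

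**Two sharp constants.** When the unavoidable loss is of order $\sqrt T$, the ratio is asymptotically at least $\pi/2$ (Theorem 1). At a corner of the fluid value function it is at most $\gamma^{5/2}$, where $\gamma=(1+\sqrt5)/2$, and both constants are sharp (Theorem 2). Neither depends on the numbers of resources, actions or contexts.

The two constants have a common source. At a corner, an optimal policy controls the covariance of a martingale so as to minimize a convex cost at a known time. We show that the best CE heuristic solves the same problem with an unknown, random evaluation time.

**The limits of tie-breaking.** Away from corners, an optimal policy can also choose the order in which it takes actions, while the heuristic must balance expected consumption in every period. This can be worth an arbitrarily large factor. When the unavoidable loss is below $\sqrt T$, the ratio can even grow polynomially (Theorem 3).

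We discuss related work next to the results it concerns, in §4 and §5.

## 2 Model

There are $T$ periods and $L$ resources with capacities $\rho T$, where $\rho\in\mathbb R^L_{++}$ is fixed. In period $t$ the decision maker observes a context $\theta_t\sim p$, chooses an action $a_t$, and then observes a shock $\epsilon_t$. Contexts and shocks are i.i.d. and mutually independent. The reward is $r(\theta_t,a_t,\epsilon_t)$ and the consumption is $y_t=y(\theta_t,a_t,\epsilon_t)\ge0$. The sets of contexts, actions and shocks are finite, every $p_\theta$ is positive, and a null action earns and consumes nothing.

Let $J^*(T)$ be the largest expected reward of a non-anticipating policy with $\sum_t y_t\le\rho T$ almost surely. Policies may randomize.

Write $\bar r(\theta,a)$ and $\bar y(\theta,a)$ for means over the shock. For a map $\phi$ from contexts to distributions over actions, write $\bar r(\phi)$ and $\bar y(\phi)$ for the means of one period. The fluid problem and its dual are

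$$\bar J(\rho')=\max_\phi\{\bar r(\phi):\bar y(\phi)\le\rho'\}=\min_{\mu\ge0}\Big\{\mu^\top\rho'+\sum_\theta p_\theta g_\theta(\mu)\Big\},$$

where $g_\theta(\mu)=\max_a\{\bar r(\theta,a)-\mu^\top\bar y(\theta,a)\}$. Let $\mathcal P$ and $\mathcal D$ be the primal and dual optimal sets at $\rho$. Both are polytopes.

**Assumption 1.** Every $\mu\in\mathcal D$ is strictly positive.

**The CE heuristic.** Let $\rho_t$ be the remaining capacity divided by $T-t+1$. The heuristic selects an optimal solution $\phi_t$ at $\rho_t$, observes $\theta_t$, and draws an action from $\phi_t(\theta_t)$. It substitutes the null action if some shock would make the drawn action infeasible. This is Algorithm 1 of Balseiro et al. (2024).

A *selection rule* specifies $\phi_t$. It may depend on $T$, on the entire history, and on private randomness. We compare

$$G(T)=T\bar J(\rho)-J^*(T)\qquad\text{and}\qquad G^{\rm CE}(T)=T\bar J(\rho)-\sup_{\text{rules}}J^{\rm CE}(T),$$

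where $J^{\rm CE}(T)$ is the heuristic's expected reward. The fluid value is an upper bound, so $0\le G\le G^{\rm CE}$.

### 2.1 Discussion of the assumptions

Assumption 1 says that every resource is scarce. It implies the second part of Assumption 2 of Balseiro et al. (2024), under which binding constraints remain binding near $\rho$. We drop the first part, local smoothness, and allow both $\mathcal P$ and $\mathcal D$ to have any dimension.

Throughout, $c$ and $C$ denote positive constants that depend only on the instance, and $|\cdot|$ is the Euclidean norm.

## 3 Performance of the CE Heuristic Under the Best Selection Rule

Let $Q$ be the orthogonal projection onto the span of $\mathcal D-\mathcal D$, and set

$$\Sigma(\phi)=\mathbb E_\phi\big[(y-\rho)(y-\rho)^\top\big].$$

We call the instance *noisy* if $Q\Sigma(\phi)Q\ne0$ for all $\phi\in\mathcal P$. In words, under every fluid optimum, consumption fluctuates in some direction in which prices are ambiguous. We call $\rho$ a *corner* if $\mathcal D$ has nonempty interior, that is, if the graph of $\bar J$ has a vertex at $\rho$.

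**Theorem 1.** *Suppose Assumption 1 holds. Then $G(T)=\Theta(\sqrt T)$ if the instance is noisy, and $G(T)=o(\sqrt T)$ otherwise. For a noisy instance,*

$$\liminf_{T\to\infty}\frac{G^{\rm CE}(T)}{G(T)}\ge\frac\pi2 ,$$

*and the ratio converges to $\pi/2$ in each of the following cases:*

- *(i) $\mathcal D$ is one-dimensional;*
- *(ii) consumption does not depend on the shock;*
- *(iii) $\mathcal P$ is a single point.*

*In cases (ii) and (iii), the same limit holds for every sequence of selection rules.*

Thus, on every noisy instance satisfying Assumption 1, the regret of the heuristic against the optimal online policy is at least $(\pi/2-1-o(1))G(T)$. No use of the history in breaking ties removes it.

**Theorem 2.** *Suppose Assumption 1 holds and $\rho$ is a corner. If the instance is not noisy, then $G$ and $G^{\rm CE}$ are bounded. If it is noisy, the limit below exists and*

$$\frac\pi2\;\le\;\lim_{T\to\infty}\frac{G^{\rm CE}(T)}{G(T)}\;\le\;\gamma^{5/2}.$$

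*Over all such instances, the minimum of the limit is $\pi/2$ and its supremum is $\gamma^{5/2}$.*

The corner hypothesis cannot be removed.

**Theorem 3.** *The following instances exist, each with one context and satisfying Assumption 1.*

- *(a) For every $K$, a noisy instance with $\liminf_T G^{\rm CE}(T)/G(T)\ge K$.*
- *(b) An instance with three resources for which $G(T)=O(\log T)$ and $G^{\rm CE}(T)=\Omega(T^{1/12})$.*

We derive Theorems 1 and 2 in §4. Theorem 3 is proved in Appendices B.4 and C.

## 4 Drivers of the Ratio: Two Control Problems

Let $h(z)=\max_{\mu\in\mathcal D}\mu^\top z$ and $\mathcal S=\{\Sigma(\phi):\phi\in\mathcal P\}$. The function $h$ is convex, positively homogeneous and subadditive, and $\mathcal S$ is a polytope. Let $\mathcal M$ be the class of continuous martingales $M$ with $M_0=0$ whose covariance rate $d\langle M\rangle_u/du$ lies in $\mathcal S$. Define

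$$v=\inf_{M\in\mathcal M}\mathbb E\,h(M_1),\qquad w=\inf_{M\in\mathcal M}\int_0^\infty\frac{\mathbb E\,h(M_u)}{(1+u)^2}\,du. \tag{1}$$

In the second problem, the cost is evaluated at an independent time that exceeds $u$ with probability $1/(1+u)$. The next two results, proved in Appendix A, connect these problems to the model under Assumption 1.

**Proposition 1.** *We have $G^{\rm CE}(T)/\sqrt T\to w$. If the integral in (1) is the same for all $M\in\mathcal M$, then every sequence of selection rules loses $w\sqrt T+o(\sqrt T)$.*

**Proposition 2.** *We have $\limsup G(T)/\sqrt T\le v$, and $\liminf G(T)/\sqrt T>0$ if the instance is noisy. At a corner, and in cases (i)–(iii), $G(T)/\sqrt T\to v$. Moreover, the identity $\mathbb E\,h(M_u)=v\sqrt u$, $u\ge 0$, holds for some $M\in\mathcal M$ in case (i), and for every $M\in\mathcal M$ in cases (ii) and (iii).*

**Proposition 3.** *We have $\frac\pi2v\le w\le\gamma^{5/2}v$.*

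*Proof.* Brownian scaling preserves $\mathcal M$, so $\mathbb E\,h(M_u)\ge v\sqrt u$. The first inequality follows from $\int_0^\infty\sqrt u\,(1+u)^{-2}du=\pi/2$.

For the second, take $M'\in\mathcal M$ with $\mathbb E\,h(M'_1)\le v+\varepsilon$. Let $u_j=\gamma^{2j}-1$, and build $M$ by running an independent rescaled copy of $M'|_{[0,1]}$ on each interval $[u_{j-1},u_j]$. By Jensen's inequality, an unfinished copy costs no more in expectation than a finished one. Subadditivity therefore gives

$$\mathbb E\,h(M_u)\le(v+\varepsilon)\sum_{j:\,u_{j-1}<u}\sqrt{u_j-u_{j-1}}.$$

Integrating,

$$w\le(v+\varepsilon)\sum_{j\ge1}\frac{\sqrt{u_j-u_{j-1}}}{1+u_{j-1}}=(v+\varepsilon)\frac{\sqrt{\gamma^2-1}}{1-1/\gamma}=(v+\varepsilon)\gamma^{5/2}.\qquad\square$$

This restart argument appears wasteful: it pays for each interval in advance and never reuses earlier work. The next result, proved in Appendix B.3, shows that some instances force both kinds of waste.

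**Proposition 4.** *For every $\varepsilon>0$ there is a noisy instance satisfying Assumption 1, with $\rho$ a corner, for which $v\le1+\varepsilon$ and $w\ge\gamma^{5/2}-\varepsilon$.*

*Proof of Theorems 1 and 2.* The function $h(z)-h(Qz)$ is linear, so $\mathbb E\,h(M_u)=\mathbb E\,h(QM_u)$. Hence $v=0$ if the instance is not noisy. Theorem 1 now follows from Propositions 1–3.

At a corner, $Q$ is the identity. If the instance is not noisy, some $\phi\in\mathcal P$ consumes exactly $\rho$ almost surely. Selecting it keeps $\rho_t=\rho$ until the last $O(1)$ periods, so the loss is bounded. If the instance is noisy, the ratio converges to $w/v$. Proposition 3 bounds this number, Proposition 4 gives the supremum, and the example in §5.1 attains $\pi/2$. $\square$

**Connection with earlier methods.** Diffusion approximations in revenue management appear in Reiman and Wang (2008) and Atar and Reiman (2012). Up to sign, $v$ is a $G$-expectation in the sense of Peng (2019). Our passage to the limit is of a standard kind (cf. Dolinsky, Nutz and Soner 2012).

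The restart argument is the doubling trick of online learning, where the same golden-ratio constant occurs as an upper bound (Cesa-Bianchi et al. 1997). What we add is the reduction of CE tie-breaking to the second problem in (1), and a matching lower bound over all controls.

## 5 Corollaries for Subclasses of Problems

### 5.1 Network Revenue Management and Online Matching

In these problems, the context and the action determine consumption. Case (ii) gives the following.

**Corollary 1.** *For finitely many request types, under Assumption 1, every sequence of selection rules satisfies*

$$J^*(T)-J^{\rm CE}(T)=\Big(\frac\pi2-1\Big)\sqrt T\;\mathbb E\max_{\mu\in\mathcal D}\mu^\top Y+o(\sqrt T),$$

*where $Y\sim\mathcal N(0,\Sigma(\phi))$ for any $\phi\in\mathcal P$.*

For example, let candidates have ability 1 or 2 with equal probability, and let there be $T/2$ positions. Then $\mathcal D=[1,2]$ and $\Sigma=1/4$, so this is a noisy corner. We obtain $G(T)\sim\sqrt{T/(8\pi)}$ and $G^{\rm CE}(T)\sim\sqrt{\pi T/32}$.

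**Connection with earlier analyses of re-solving.** Jasin and Kumar (2012) prove bounded loss under nondegeneracy. Bumpensanti and Wang (2020) show that degeneracy can cause regret of order $\sqrt T$, and Chen and Wang (2025) trace such failures to non-unique dual prices. Corollary 1 gives the leading constant for every network that satisfies Assumption 1. The constant-regret policies of Bumpensanti and Wang (2020) and Vera and Banerjee (2021) round the fluid solution, so they lie outside the class studied here.

### 5.2 Choice-Based Network Revenue Management

Here the customer's choice is a consumption shock, and the selection rule matters. Every instance we construct has one context. It becomes a choice-based instance if we create one product per action–shock pair and identify each action with the offer of its products. The sharpness of $\gamma^{5/2}$ and Theorem 3 therefore hold within this subclass, with general choice probabilities and restricted offer sets.

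**Connection with earlier analyses of re-solving.** The closest work is Li, Wang and Zhang (2026), on multinomial logit choice. They show that a poor selection can cost order $\sqrt T$ by raising the variance of demand, and that sampling from the fluid solution can do so even when that solution is unique. They obtain constant regret by combining a tie-break with a different offer rule. Our results concern the best selection rule for the sampling heuristic itself, and allow arbitrary finite shock distributions.

## 6 Concluding Remarks

For finite instances with scarce resources, we have determined the extreme values of the price of certainty equivalence at corners, and shown that it is unbounded elsewhere.

Several questions remain. Our instances approach $\gamma^{5/2}$ only as the number of resources grows, and we do not know the sharp constant for fixed $L\ge2$. The rule behind Theorem 2 uses a solution of a control problem, and we make no claim that it is efficiently computable. We have not proved an upper bound matching Theorem 3(b). Finally, without Assumption 1, unused capacity adds a drift to $\rho_t$, and the constants may change.

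## A Proofs of Propositions 1 and 2

### A.1 Preliminary lemmas

The function $\bar J$ is concave and piecewise linear, with superdifferential $\mathcal D$ at $\rho$. So there is $\delta\in(0,\min_l\rho_l/2)$ such that

$$\bar J(\rho-z)=\bar J(\rho)-h(z)\qquad\text{for }|z|\le\delta. \tag{2}$$

For such $z$, a maximizer of $\mu^\top z$ over $\mathcal D$ is dual optimal at $\rho-z$. It is positive, so every primal optimum at $\rho-z$ has mean consumption exactly $\rho-z$.

We also use that the optimal set of a linear program is Lipschitz in the right-hand side, in Hausdorff distance (Mangasarian and Shiau 1987, Theorem 2.4). Hence the optimal set at $\rho-z$ is within $C|z|$ of $\mathcal P$.

The first lemma is the martingale argument of Jasin and Kumar (2012) and Balseiro et al. (2024), applied at a kink.

**Lemma A-1.** *Run the heuristic with any selection rule for $n$ periods, from capacity $n(\rho-z)$ with $|z|\le\delta/2$. Let $\tau$ be the first $t$ with $|\rho-\rho_t|>\delta$ or $t>n-n_0$, where $n_0$ is a large constant. Then $Z_t=\rho-\rho_{t\wedge\tau}$ is a martingale, $\mathbb E|Z_t-z|^2\le C/(n-t+1)$, $\mathbb P(\tau\le t)\le Ce^{-c(n-t)}$, and*

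$$n\bar J(\rho)-\mathbb E[\text{reward}]=\sum_{t=1}^n\mathbb E\,h(Z_t)+O(1)\le n\,h(z)+C\sqrt n .$$

*Proof.* Choose $n_0$ so that $n_0\rho/2$ dominates every consumption vector. Before $\tau$ no action is overridden, $y_t$ has conditional mean $\rho_t$, and

$$Z_{t+1}-Z_t=\frac{y_t-\rho_t}{n-t}.$$

Since $\sum_{s<t}(n-s)^{-2}\le2/(n-t+1)$, orthogonality of increments and the maximal Azuma inequality give the two estimates. In particular $\mathbb E(n-\tau)=O(1)$.

By (2), the conditional mean reward in a period $t<\tau$ is $\bar J(\rho)-h(Z_t)$. This proves the equality. The inequality follows from $h(Z_t)\le h(z)+C|Z_t-z|$. $\square$

**Lemma A-2.** *For each $T$, let $\zeta_t$ be martingale differences and $\Delta_t>0$ deterministic numbers, with $|\zeta_t|\le C\sqrt{\Delta_t}$, $\max_t\Delta_t\to0$ and $\sum_t\Delta_t\to U$. Let $\Delta_t\Gamma_t$ be the conditional covariance of $\zeta_t$. Interpolate the partial sums of $\zeta_t$ and $\Delta_t\Gamma_t$ linearly on the clock $\sum_{s\le t}\Delta_s$, obtaining $(X^T,A^T)$.*

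*Every subsequence has a further subsequence along which $(X^T,A^T)$ converges in law on $[0,U]$ to $(X,\langle X\rangle)$, for a continuous martingale $X$. Along it, $\mathbb E\,h(X^T_u)\to\mathbb E\,h(X_u)$ uniformly in $u$. If also $\sum_t\Delta_t\,\mathbb E\operatorname{dist}(\Gamma_t,\mathcal S)\to0$, then $X$ extends to an element of $\mathcal M$.*

*Proof.* Burkholder's inequality gives $\mathbb E|X^T_u-X^T_{u'}|^4\le C|u-u'|^2$, and the $A^T$ are uniformly Lipschitz. This yields tightness, uniform integrability, and equicontinuity of $u\mapsto\mathbb E\,h(X^T_u)$. For a limit $(X,A)$, the discrete martingale identities pass to the limit. So $X$ and $XX^\top-A$ are martingales, and $A=\langle X\rangle$.

Under the last hypothesis, all difference quotients of $A$ lie in the closed convex set $\mathcal S$. Extend $X$ after $U$ by a Brownian motion with covariance in $\mathcal S$. $\square$

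The next lemma goes in the other direction.

**Lemma A-3.** *Let $M\in\mathcal M$ and $U,\varepsilon>0$. There are a grid $0=u_0<\dots<u_k=U$ of mesh at most $\varepsilon$ and a finite set $\mathcal S_0\subset\mathcal S$ with the following property.*

*Suppose that for each $T$ a controller runs $k$ batches. Before batch $j$ it names a target $\Sigma_j\in\mathcal S_0$, and it then receives a finitely valued output $Y_j$ with bounded second moment. Suppose the conditional law of $Y_j$ converges to $\mathcal N(0,(u_j-u_{j-1})\Sigma_j)$ in the 1-Wasserstein distance, uniformly outside a set of histories of vanishing probability. Then the targets can be chosen so that, for every $j$,*

$$\limsup_T\big|\mathbb E\,h(Y_1+\dots+Y_j)-\mathbb E\,h(M_{u_j})\big|\le\varepsilon .$$

*The same holds if $\mathcal S$ is replaced by two compact convex sets of covariances, one for each half of $[0,U]$.*

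*Proof.* On an extended probability space, write $M=\int\Sigma_u^{1/2}dW_u$. On each interval of a dyadic grid, replace $\Sigma_u$ by its average over the preceding interval, rounded to a finite net. On the first interval of each half, use any admissible matrix. By Lebesgue differentiation and the Itô isometry, the resulting martingale $M'$ is arbitrarily close to $M$ in $L^2$. Its increment $Y'_j$ on the $j$th interval is conditionally $\mathcal N(0,(u_j-u_{j-1})\Sigma_j)$.

The controller simulates the sequence $(\Sigma_j,Y'_j)$. It draws $\Sigma_j$ from its conditional law given the simulated past and runs the batch. It then draws $Y'_j$ given $Y_j$ from an optimal coupling of their two conditional laws. The simulated sequence has exactly the required law, and $\mathbb E|Y_j-Y'_j|\to0$. Since $h$ is Lipschitz, the claim follows. $\square$

### A.2 Proof of Proposition 1

Apply Lemma A-1 with $n=T$ and $z=0$. Under any rule, the loss divided by $\sqrt T$ is

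$$\frac1T\sum_{t=1}^T\mathbb E\,h(\sqrt T Z_t)+o(1). \tag{3}$$

Fix $U$. Periods with $t/(T-t)>U$ contribute $O(U^{-1/2})$ to (3), and so does the range $u>U$ to the integral in (1). For the other periods, put

$$\zeta_t=\sqrt T(Z_{t+1}-Z_t),\qquad \Delta_t=\frac T{(T-t)^2}.$$

The clock in period $t$ reads $u=t/(T-t)+o(1)$. Under this change of variable, $dt/T$ becomes $du/(1+u)^2$.

*Step 1: lower bound.* Before $\tau$, we have $\Gamma_t=\Sigma(\phi_t)-Z_tZ_t^\top$, which is within $C|Z_t|$ of $\mathcal S$. By Lemma A-1, all hypotheses of Lemma A-2 hold. So for any sequence of rules, every limit point of (3) is within $O(U^{-1/2})$ of the integral in (1) for some $M\in\mathcal M$. Letting $U\to\infty$ proves the lower bound and the second assertion.

*Step 2: upper bound.* Take $M\in\mathcal M$ and the grid of Lemma A-3. Batch $j$ consists of the periods with $u_{j-1}<t/(T-t)\le u_j$, and $Y_j$ is the sum of their $\zeta_t$. Given a target $\Sigma(\phi)$ with $\phi\in\mathcal P$, select in each period the optimal solution nearest to $\phi$.

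Then $\Gamma_t=\Sigma(\phi)+O(|Z_t|)$ before $\tau$. The martingale central limit theorem applies along any sequence of histories with $|Z|\le T^{-1/4}$ at the start of the batch, and the other histories have vanishing probability. Bounded second moments give Wasserstein convergence, so Lemma A-3 applies.

Since $\mathbb E\,h(Z_t)$ is nondecreasing, we may bound each term of (3) by its value at the end of its batch. Since $u\mapsto\mathbb E\,h(M_u)$ is $1/2$-Hölder, the limit superior of (3) exceeds the integral for $M$ by at most $C(\sqrt\varepsilon+U^{-1/2})$. Let $\varepsilon\to0$ and $U\to\infty$, and take the infimum over $M$. $\square$

### A.3 Proof of Proposition 2

*Step 1: upper bound.* Choose $n=T^{3/4}+O(1)$ so that $T'=T-n$ is even. Consider a plan for the first $T'$ periods that ignores capacity. Suppose its expected reward is $T'\bar J(\rho)$, and that $S=\sum_{t\le T'}(y_t-\rho)$ is a sum of $T'$ bounded martingale differences. We claim that

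$$G(T)\le\mathbb E\,h(S)+O(T^{3/8}). \tag{4}$$

Follow the plan, but switch permanently to the null action if some resource falls below the largest one-period consumption. By Azuma's inequality, $|S|\le\delta n/2$ except with probability $Ce^{-c\sqrt T}$. On that event, for large $T$, the switch never occurs, because consumption is nonnegative and $n\rho-S$ remains at the end. Finish with the heuristic, and apply Lemma A-1 with $z=S/n$. This proves (4).

Now apply Lemma A-3 with $U=1$, on the clock $t/T'$. In each batch, play a fixed $\phi\in\mathcal P$ with the target covariance, and take $T^{-1/2}\sum(y_t-\rho)$ as the output. The ordinary central limit theorem and (4) give $\limsup G(T)/\sqrt T\le v$.

*Step 2: a dual bound.* Fix $\mu^0$ in the relative interior of $\mathcal D$. Call $(\theta,a)$ *tight* if $a$ attains $g_\theta(\mu^0)$. By complementary slackness, $\mathcal P$ consists of the $\phi$ supported on tight pairs with $\bar y(\phi)=\rho$.

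Each $g_\theta$ is convex, and their weighted sum is affine on $\mathcal D$, so each is affine there. For a tight pair, $g_\theta(\mu)-\bar r(\theta,a)+\mu^\top\bar y(\theta,a)$ is then affine and nonnegative on $\mathcal D$ and zero at $\mu^0$. Hence it vanishes on $\mathcal D$.

Let $r^\theta$ and $y^\theta$ be the mean reward and consumption given $\theta$ under a fixed element of $\mathcal P$. It follows that

$$g_\theta(\mu)=r^\theta-\mu^\top y^\theta\ \text{ on }\mathcal D,\qquad Q\bar y(\theta,a)=Qy^\theta\ \text{ for tight }(\theta,a). \tag{5}$$

Under any policy, the vectors $\xi_t=y_t-\bar y(\theta_t,a_t)+y^{\theta_t}-\rho$ are martingale differences. For all $\mu\in\mathcal D$,

$$\bar r(\theta_t,a_t)\le r^{\theta_t}+\mu^\top(y_t-\rho)-\mu^\top\xi_t .$$

Take an optimal policy. Sum over $t$, use feasibility, optimize $\mu$ path by path, and take expectations. This gives

$$G(T)\ge\mathbb E\,h\Big(\sum_t\xi_t\Big)=\mathbb E\,h\Big(\sum_tQ\xi_t\Big).$$

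Taking $\mu=\mu^0$ instead shows that the expected number of non-tight pairs used and the expected leftover capacity are both $O(G(T))=O(\sqrt T)$.

*Step 3: passing to the limit.* Apply Lemma A-2 with $\zeta_t=Q\xi_t/\sqrt T$ and $\Delta_t=1/T$, along a subsequence attaining the limit inferior. The limit $X$ satisfies $\liminf G(T)/\sqrt T\ge\mathbb E\,h(X_1)$.

Let $\phi_t$ be the policy's decision rule in period $t$ given the past, and let $q_t$ be its probability of a non-tight pair. By (5), $\Gamma_t=Q\Sigma(\phi_t)Q+O(q_t)$. Consider the average $\hat\phi=T^{-1}\sum_t\phi_t$. By Step 2 and the martingale law of large numbers, its non-tight mass tends to zero and $\bar y(\hat\phi)\to\rho$, in probability. By compactness, its distance to $\mathcal P$ tends to zero. Since $\Sigma$ is affine,

$$\langle X\rangle_1\in Q\mathcal SQ\quad\text{almost surely}.$$

We now treat each assertion.

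- *Noisy instances.* Here $\mathbb E|X_1|^2>0$. Since $h(z)\ge\mu^{0\top}z+c|Qz|$, we get $\mathbb E\,h(X_1)>0$.
- *Corners.* Here $Q$ is the identity, and by (5) every $\phi$ supported on tight pairs lies in $\mathcal P$. So $\operatorname{dist}(\Gamma_t,\mathcal S)\le Cq_t$. Thus $X$ extends to an element of $\mathcal M$, and $\mathbb E\,h(X_1)\ge v$.
- *Cases (ii) and (iii).* Here $Q\mathcal SQ$ is a single matrix $\Sigma^*$; in case (ii) this follows from (5). A continuous martingale with deterministic terminal bracket has a Gaussian terminal value, as its exponential martingales show. So $X_1\sim\mathcal N(0,\Sigma^*)$, and $QM_u\sim\mathcal N(0,u\Sigma^*)$ for all $M\in\mathcal M$.
- *Case (i).* Here $X$ is scalar. Let $\sigma^2$ be the least variance in $Q\mathcal SQ$, and let $M\in\mathcal M$ be a Brownian motion attaining it. By the Dambis–Dubins–Schwarz theorem, $X_1$ is a standard Brownian motion evaluated at a bounded stopping time that is at least $\sigma^2$. Jensen's inequality gives $\mathbb E\,h(X_1)\ge\mathbb E\,h(M_1)\ge v$, and Step 1 forces equality. $\square$

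## B Proofs of Proposition 4 and Theorem 3(a)

### B.1 Realizing a control problem

Let $\Sigma_1,\dots,\Sigma_k$ be covariance matrices. Let $\mathcal D_0=\{\mu:\mu^\top z_j\ge\beta_j\text{ for all }j\}$, with $z_j\ne0$, be a polytope in $\mathbb R^L_{++}$ with nonempty interior. Take one context, a shock $\epsilon$ uniform on $\{\pm1\}^L$, the null action, and the following actions:

- for each $i$, a *random action* with consumption $\rho+\Sigma_i^{1/2}\epsilon$ and reward $r_0$;
- for each $j$, an action with consumption $\rho+z_j$ and reward $r_0+\beta_j$.

Choose $\rho$ large enough that consumption is nonnegative. Then choose $r_0>\max_{\mu\in\mathcal D_0}\mu^\top\rho$ large enough that rewards are positive. The dual objective is

$$\max\Big\{\mu^\top\rho,\ r_0,\ \max_j\,(r_0+\beta_j-\mu^\top z_j)\Big\}.$$

So $\mathcal D=\mathcal D_0$, only the random actions are tight, and $\mathcal S=\operatorname{conv}\{\Sigma_i\}$.

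Any finite, convex, positively homogeneous function $h_0$ is the support function of a compact convex set. Approximating that set within $\varepsilon$ by a polytope with interior changes $\mathbb E\,h_0(M_u)$ by at most $C\varepsilon\sqrt u$. Translating the polytope into $\mathbb R^L_{++}$ does not change these expectations. We may therefore work with any such $h_0$ and any finite family of covariances, and approximate at the end.

### B.2 The site problem

There are $N$ sites. Site $i$ has a *margin* $x_i\in\mathbb R$ and a *load* $b_i\in\mathbb R^m$. Let

$$h_0(x,b)=N\max_i\big(|b_i|-x_i\big).$$

Let $\mathcal G$ be a finite set of covariances for $x$ that contains $0$ and satisfies $\Gamma\mathbf 1=0$ for all $\Gamma\in\mathcal G$. Let $\Lambda_i$ be the covariance for $b$ that equals $I_m/m$ on block $i$ and zero elsewhere. The available covariances are $\Gamma\oplus\Lambda_i$. Thus the controller must always load some site, and may gamble with the margins.

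For $M=(x,b)\in\mathcal M$, write $\langle b_i\rangle_u=t_i(u)I_m/m$. Then $\sum_it_i(u)=u$ and $\sum_ix_i(u)=0$. Define

$$H_u=N\max_i\big(\sqrt{t_i(u)}-x_i(u)\big).$$

This is a submartingale. Since a maximum is at least an average,

$$H_u\ge\sum_i\sqrt{t_i(u)}. \tag{6}$$

Itô's formula gives $\mathbb E(|b_i(u)|^2-t_i(u))^2\le2u^2/m$. Using $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$, we obtain

$$\big|\mathbb E\,h_0(M_u)-\mathbb EH_u\big|\le2N^2m^{-1/4}\sqrt u. \tag{7}$$

We choose $m$ after $N$, so it suffices to estimate $\mathbb EH_u$.

### B.3 Proof of Proposition 4

Let $\mathcal G$ consist of $0$ and the matrices $\lambda(e_i-e_j)(e_i-e_j)^\top$, for a large $\lambda$. The resulting corner is noisy, since every available covariance is nonzero.

*Part 1: a known horizon costs about 1.* The vector $x+\mathbf 1/N$ starts at the center of the simplex. While it has two positive entries, gamble between them until one reaches zero. After $N-1$ such contests it is at a random vertex $e_I$. From then on, freeze $x$ and load site $I$.

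The duration of the contests tends to zero in probability as $\lambda\to\infty$. If it is at most $\eta<1$, then $H_1\le1+N\sqrt\eta$, and in any case $H_1\le N+1$. Hence $\limsup_{\lambda\to\infty}\mathbb EH_1\le1$.

*Part 2: a site is paid for when it is opened.* Take any $M\in\mathcal M$ and let $W=\int_0^\infty\mathbb EH_u\,(1+u)^{-2}du$. Fix $U>1$ and $\eta\in(0,1)$. We may assume $W\le4$, so that $\mathbb EH_U\le4(1+U)$.

For $u\le U$, let $O_u=\{i:t_i(u)\ge\eta\}$ be the set of *open* sites. It has at most $U/\eta$ elements. The margins sum to zero and satisfy $-x_i(u)\le H_u/N$, so $\sum_{i\in O_u}x_i(u)\le H_u$. Since $x$ is a martingale and $O_u$ is known at time $u$,

$$\mathbb EH_u\ \ge\ \mathbb E\sum_{i\in O_u}x_i(U)\ \ge\ \mathbb E\sum_{i\in O_u}\sqrt{t_i(U)}-\frac{4U(1+U)}{\eta N}.$$

For $u>U$ the same bound holds with $O_u=O_U$, because $\mathbb EH_u$ is nondecreasing.

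List the sites of $O_U$ by their opening times $\sigma_1\le\dots\le\sigma_n$. Let $\ell_j$ be the value of $t_i(U)$ for the $j$th site, and put $s_j=\ell_1+\dots+\ell_j$. Integrating the last display gives

$$W\ge\mathbb E\sum_{j=1}^n\frac{\sqrt{\ell_j}}{1+\sigma_j}-\frac{4U(1+U)}{\eta N}. \tag{8}$$

*Part 3: the golden ratio.* At time $\sigma_j$, every site other than the first $j-1$ has $t_i(\sigma_j)\le\eta$, and hence $t_i(\sigma_j)\le\sqrt{\eta\,t_i(U)}$. By (6), $\sigma_j\le s_{j-1}+\sqrt\eta H_U$. In the same way, $U\le s_n+\sqrt\eta H_U$.

For $a,\ell>0$ we have

$$\frac{\sqrt\ell}{a}\ge\gamma^{5/2}\Big(\frac1{\sqrt a}-\frac1{\sqrt{a+\ell}}\Big).$$

Indeed, with $a+\ell=aq^2$ this reads $q\sqrt{(q+1)/(q-1)}\ge\gamma^{5/2}$. The logarithmic derivative of the left side is $1/q-1/(q^2-1)$, so the minimum is at $q=\gamma$, where equality holds.

Apply this with $a=1+s_{j-1}$ and $\ell=\ell_j$, and sum over $j$. On the event $\sqrt\eta H_U\le\eta^{1/4}$, the sum in (8) is at least

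$$\gamma^{5/2}\,\frac{1-U^{-1/2}}{1+\eta^{1/4}}.$$

By Markov's inequality, this event has probability at least $1-4(1+U)\eta^{1/4}$.

Choose $U$ large, then $\eta$ small, then $N$ large. This gives $W\ge\gamma^{5/2}-\varepsilon/2$, uniformly in $M$, $\lambda$ and $m$. Finally choose $\lambda$, $m$ and the polytope of §B.1. $\square$

### B.4 Proof of Theorem 3(a)

Use the site problem with $N\ge5$. Now $\mathcal G$ consists of $0$ and finitely many matrices $ee^\top$, for unit vectors $e\perp\mathbf 1$ specified in Part 2.

We modify §B.1 so that gambling and loading are separate actions. Add one resource with capacity rate 1, and use these random actions:

- *gambling actions* have covariance $2\Gamma\oplus0$, use two units of the new resource, and earn $r_0+1$;
- *loading actions* have covariance $0\oplus2\Lambda_i$, use none of it, and earn $r_0-1$.

The other non-null actions use one unit. In the dual objective, the term $r_0$ becomes $r_0+|1-\mu_{L+1}|$. So for large $r_0$ we have $\mathcal D=\mathcal D_0\times\{1\}$, and $\mathcal P$ consists of the mixtures that give mass $1/2$ to each group.

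The instance is noisy. The new coordinate enters $h$ linearly, and on the old coordinates $\mathcal M$ is exactly the class of §B.2.

*Part 1: the heuristic must gamble and load simultaneously.* Take $M\in\mathcal M$, and let $s(u)=(\sqrt{t_i(u)})_i$ for $u\le1$. We have $|s(u)|^2=u$ and $\mathbb E|x(u)|^2\le u$, so

$$\mathbb E[s(u)^\top x(1)]=\mathbb E[s(u)^\top x(u)]\le u=|s(u)|^2 .$$

Also $x_i(1)\ge s_i(1)-H_1/N$ and $\sum_is_i(u)\le\sqrt N$. Therefore

$$\mathbb E\big[s(u)^\top(s(1)-s(u))\big]\le\mathbb EH_1/\sqrt N .$$

Put $\ell_i=t_i(1)$. Since $du\ge dt_i$,

$$\int_0^1s_i(u)\big(s_i(1)-s_i(u)\big)\,du\ge\int_0^{\ell_i}\sqrt t\,(\sqrt{\ell_i}-\sqrt t)\,dt=\frac{\ell_i^2}6 .$$

By Hölder's inequality and (6), $1=\sum_i\ell_i\le(\sum_i\ell_i^2)^{1/3}H_1^{2/3}$. Combining these facts with Jensen's inequality gives $(\mathbb EH_1)^{-2}/6\le\mathbb EH_1/\sqrt N$. Hence $\mathbb EH_u\ge N^{1/6}/2$ for all $u\ge1$. For large $m$ and a close enough polytope, $w\ge N^{1/6}/4-1$.

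*Part 2: a policy can gamble first.* We use martingale moves orthogonal to the current position, which increase its norm deterministically (cf. Larsson and Ruf 2021).

Fix an integer $n\ge N$ and make $n^2$ moves. In each, choose a unit vector $e$ that is orthogonal to $\mathbf 1$ and $x$ and is supported on three sites with $x_i>-2/N$. Run a Brownian motion along $e$ until the displacement is $\pm1/n$. After $j$ moves, $|x|^2=j/n^2\le1$.

Three such sites always exist. The vector $x+(2/N)\mathbf 1$ has sum 2 and squared norm at most $1+4/N<2$, so it has at least three positive entries. Only finitely many directions $e$ occur, and they define $\mathcal G$. At all times $x_i\ge-3/N$.

The total duration has mean 1 and variance $O(n^{-2})$. Stop at time 1, idling if the moves end earlier. The Itô isometry gives $\mathbb E\big|1-|x(1)|\big|=O(n^{-1/2})$.

Next, load site $i$ for time $t_i=x_i(1)^2/|x(1)|^2$, or uniformly if $x(1)=0$. Then

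$$N\max_i\big(\sqrt{t_i}-x_i(1)\big)\le6+N\big|1-|x(1)|\big|,$$

and the estimate (7) with $u=1$ applies to the final loads.

Run these two stages at double speed, on the two halves of $[0,1]$. Imitate them by Lemma A-3, using gambling actions in the first $T'/2$ periods and loading actions in the next $T'/2$. The deviations of $\pm1$ in reward and in the new resource cancel exactly, so (4) applies.

For large $n$ and $m$ and a close enough polytope, $\limsup G(T)/\sqrt T\le7$. By Proposition 1, the limit inferior of the ratio is at least $(N^{1/6}/4-1)/7$, which is unbounded in $N$. $\square$

## C Proof of Theorem 3(b)

Take one context, $\rho=(9,9,9)$, and $\epsilon$ uniform on $\{\pm1\}^3$. A non-null action consists of a *push* $b\in\{-8,0,8\}^3$ and *switches* $q\in\{0,1\}^2$. We require $q_1=1$ if $b_2\ne0$, and $q_2=1$ if $b_3\ne0$. Set

$$y=\rho+b+(q_1\epsilon_1,\ q_2\epsilon_2,\ \epsilon_3),\qquad r=100+2(b_1+b_2+b_3)-|b_1| .$$

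The dual objective is

$$\max\big\{\mu^\top\rho,\ 100+8(|2-\mu_1|-1)^++8|2-\mu_2|+8|2-\mu_3|\big\}.$$

So $\bar J(\rho)=100$, $\mathcal D=[1,3]\times\{2\}\times\{2\}$, and $h(z)=2(z_1+z_2+z_3)+|z_1|$. Since $\mu^\top\rho<100$ on $\mathcal D$, fluid optima within $\delta$ of $\rho$ never use the null action. Below, $T$ is large.

### C.1 A policy with logarithmic loss

Let $S=(S_1,S_2,S_3)$ be the running sum of $y_t-\rho$. The default action has $b=0$ and $q=0$. To *correct* coordinate $j$, read $S_j$ and make $D_j=\lfloor|S_j|/8\rfloor$ pushes against its sign, turning on only the required switch.

Use the null action in the last two periods. Before them, run phases of length $4\ell$ for $\ell=2^k,2^{k-1},\dots,1$, with $k$ as large as possible. Fewer than $8\cdot2^k$ initial periods remain, and they use the default action. Each phase has four slots of length $\ell$, padded with the default action:

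1. Correct coordinate 3.
2. Turn on $q_2$ alone, until $S_2=0$ or the slot ends.
3. Correct coordinate 2.
4. Correct coordinate 1.

By induction, each phase starts with $|S_1|,|S_2|<8$, and with $S_3$ less than 8 away from a sum of at most $8\ell$ independent signs. So every correction fits in its slot. After the last phase, all coordinates of $S$ are below 12 in absolute value. The two null periods therefore make the policy feasible.

After slot 1, $\mathbb E|S_2|\le8+\mathbb E\sqrt{D_3}\le C\ell^{1/4}$. A simple random walk started at $z$ and stopped at zero has mean absolute value $|z|$. By the reflection principle, it survives $\ell$ steps with probability at most $C|z|/\sqrt\ell$. By the Cauchy–Schwarz inequality, the square root of its final absolute value has mean at most $C|z|\ell^{-1/4}$.

Hence $\mathbb E\sqrt{D_2}\le C$, and $8\,\mathbb ED_1\le8+\mathbb E\sqrt{D_2}\le C$. The expected sum of all pushes equals the mean of the final $S$, which is bounded. So the loss is $O(1)+\mathbb E\sum_t|b_{t,1}|$. This is $O(1)$ per phase, and $O(\log T)$ in total.

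### C.2 A lower bound for every selection rule

Let $n=4\lfloor T/8\rfloor$. For $t\le n+1$, let $X_t=TZ_t$, with $Z$ from Lemma A-1. Each coordinate is a martingale with increments bounded by 36.

Before $\tau$, the push has conditional mean $-Z_t$. So for $j=1,2$, switch $j$ is on with conditional probability at least $|Z_{t,j+1}|/8$. The conditional variances $V_{t,j}$ of the increments therefore satisfy

$$V_{t,3}\ge1,\qquad V_{t,2}\ge\frac{|X_{t,3}|}{8T},\qquad V_{t,1}\ge\frac{|X_{t,2}|}{8T}. \tag{9}$$

On the exponentially unlikely event $\tau\le n$, continue each coordinate after $\tau$ with independent steps $\pm36$. Then (9) holds for all $t\le n$.

Put $R=1+\mathbb E|X_{n+1,1}|$. By Lemma A-1 and the monotonicity of $\mathbb E|Z_{t,1}|$, the loss is at least $R/2-C$. It remains to show that $R\ge cn^{1/12}$.

*Step 1: coordinate 2 is usually small.* We use the weak-type argument of Burkholder (1966). For $s\ge1$, stop coordinate 1 when its absolute value reaches $\sqrt s$. By Doob's inequality, this happens by time $n+1$ with probability at most $R/\sqrt s$. The expected variance accumulated before stopping equals the stopped second moment, which is at most $(\sqrt s+36)R$.

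Let $I=n^{-1}\sum_{t\le n}|X_{t,2}|$. By (9), $I\le C\sum_{t\le n}V_{t,1}$, so Markov's inequality gives $\mathbb P(I\ge s)\le CR/\sqrt s$. Integrating and using concavity,

$$\frac1n\sum_{t\le n}\mathbb E\min\{|X_{t,2}|,s\}\le\mathbb E\min\{I,s\}\le CR\sqrt s\qquad(s\ge1). \tag{10}$$

*Step 2: it is repeatedly disturbed while small.* For $n/4<t\le n/2$, we have $\mathbb EX_{t,3}^2\ge n/4$ and $\mathbb EX_{t,3}^4\le Cn^2$. By the Paley–Zygmund inequality, $\mathbb P(|X_{t,3}|\ge\sqrt{n/8})\ge c_0$ for a constant $c_0\in(0,1)$.

By Kolmogorov's inequality, we can fix $K\ge2$ so that, from any history, coordinate 2 moves by $(K-1)\sqrt n$ by time $n+1$ with probability at most $c_0/4$. Let $\nu$ be the first time that $|X_{t,2}|\ge K\sqrt n$. By (10), we can also take $\kappa=K'R^2\ge36$, with $K'$ a constant, so that $\sum_{t\le n}\mathbb P(|X_{t,2}|>\kappa)\le c_0n/16$.

It follows that, in expectation, at least $c_0n/8$ periods $t\in(n/4,n/2]$ satisfy

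$$t<\nu,\qquad|X_{t,2}|\le\kappa,\qquad|X_{t,3}|\ge\sqrt{n/8}.$$

In each of them, $V_{t,2}\ge c/\sqrt n$ by (9).

The function $f(x)=\sqrt{\kappa^2+x^2}-\kappa$ is convex, is at most $|x|$, and has $f''\ge c/\kappa$ on $[-2\kappa,2\kappa]$. Each such period thus raises its conditional mean by at least $c/(\kappa\sqrt n)$, and no period lowers it. Hence

$$\mathbb E|X_{t\wedge\nu,2}|\ge c\sqrt n/\kappa\qquad\text{for }n/2<t\le n .$$

*Step 3: combining the bounds.* On $\{\nu>t\}$ we have $|X_{t,2}|<K\sqrt n$. On $\{\nu\le t\}$ we have $|X_{\nu,2}|\le K\sqrt n+36$, and $|X_{t,2}|\ge\sqrt n$ with conditional probability at least $1/2$. Therefore

$$\mathbb E\min\{|X_{t,2}|,\sqrt n\}\ge c\,\mathbb E|X_{t\wedge\nu,2}|.$$

Combining this with Step 2 and with (10) at $s=\sqrt n$ gives $c\sqrt n/R^2\le CRn^{1/4}$. Hence $R\ge cn^{1/12}$, with a constant that does not depend on the selection rule. $\square$
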